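\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\bfk}{\mathbf k}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfv}{\mathbf v}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}

\title{The optimal worst-case cost of soil searching\\ by a rigid artificial root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An artificial root grows from its tip with curvature at most $\kappa_0$, and can retract and restart. For a rigid root, we determine up to a constant factor the total growth needed, in the worst case, to come within distance $\ve$ of a target among unknown obstacles. We assume that the target can be reached inside a ball of radius $R$, along a path with clearance $\ve$ and curvature at most $\theta\kappa_0$, for a fixed $\theta<1$. When $\kappa_0\ve$ is small and $\kappa_0R$ is large, the optimal cost in $\R^d$ has order $R^d\ve^{1-d}(\kappa_0\ve)^{(1-d)/2}$. In space this is $R^3/(\kappa_0\ve^3)$. It is attained by an explicit restarting strategy that senses obstacles only by contact. If moreover $\kappa_0R\geq(\kappa_0\ve)^{1-d/2}|\ln\kappa_0\ve|$, the same cost is unavoidable even when the path has length at most $R$, the strategy is randomized, and either the target or the obstacles are known in advance.
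\end{abstract}

\section{Introduction}

An artificial root is a robot that advances by adding material at its tip. It is meant to look for water, minerals or buried people, in a ground about which little is known. Two features set it apart from most mobile robots. It cannot turn sharply, and it can go back only by retracting along its own body.

Building on the models of plant stems in \cite{BP,BPS}, Ancona, Bressan and Chiri \cite{ABC} gave a mathematical description of such a device. They introduced a rigid and a flexible root, a feedback that steers the tip away from explored regions, and rules for how far to retract after a failed attempt. Their analysis concerns the existence of solutions for the flexible root, while the search itself is tested numerically. This leaves two basic questions. Is there a steering and restarting rule that is guaranteed to find the target? How much growth does the best rule need?

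Here we answer both questions for the rigid root in $\R^d$, $d\geq2$, in the worst case and up to a constant factor. Let $\kappa_0$ be the largest curvature that the root can produce. Since the target could be walled in, some assumption on the soil is needed. We assume that the target is joined to the base by a \emph{safe path}, which keeps a distance $\ve$ from the obstacles and has curvature at most $\theta\kappa_0$, for a fixed $\theta<1$. Apart from this, the obstacles form an arbitrary open set. The cost of a search is the total length grown until the tip comes within distance $\ve$ of the target. As in \cite{ABC}, the root is a curve without thickness, and self-contact is ignored. No bound is placed on its length. Set
\begin{equation}\label{Lam}
\Lambda(R,\ve)~\doteq~\frac{R^d}{\ve^{d-1}}\cdot\frac{1}{(\kappa_0\ve)^{(d-1)/2}}\,.
\end{equation}
For $\kappa_0\ve$ small and $\kappa_0R$ large we prove the following, with constants depending only on $d$ and $\theta$.
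\begin{itemize}
\item[{\bf (I)}] An explicit strategy finds the target at cost at most $C\Lambda$ whenever some safe path stays within distance $R$ of the base. It does not know $R$, and it senses obstacles only by contact (Theorem~\ref{t:up}).
\item[{\bf (II)}] In some of these soils every search costs at least $c\Lambda$, even with full information (Theorem~\ref{t:low}).
\item[{\bf (III)}] If $\kappa_0R\geq(\kappa_0\ve)^{1-d/2}|\ln\kappa_0\ve|$, the worst-case cost is still at least $c\Lambda$ over soils having a safe path of \emph{length} at most $R$. This holds for randomized strategies that know in advance either the target or the obstacles (Theorem~\ref{t:short}).
\end{itemize}
These bounds carry over to the flexible root of \cite{ABC}, provided that it stops at the first contact and that the hardness of the soil satisfies (\ref{firm}).

The first factor in (\ref{Lam}) is the length needed to sweep the ball at resolution $\ve$. The second counts directions. Over a distance $\sqrt{\ve/\kappa_0}$ the root can shift sideways by about $\ve$, and turn by about $\sqrt{\kappa_0\ve}$. Tips at the same point whose directions differ by much more than this angle may thus have different futures. The upper bound is obtained by trying each direction once. The main point of the paper is that this is necessary. Obstacles constrain only the position, and disjoint corridors of width $\ve$ have total length at most $CR^d/\ve^{d-1}$. We use perforated screens to create a much larger family of corridors. These overlap heavily, but a root cannot pass from one to another except at junctions that we design.

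The closest earlier result concerns robots with no curvature bound. Extending the planar analysis of Gabriely and Rimon \cite{GR}, Brown Kramer and Sabalka \cite{BKS} studied a ball-shaped robot with a tactile sensor. When its radius is comparable to the clearance $\ve$ and the best path has length $R$, they showed that the optimal cost has order $R^d/\ve^{d-1}$. They use a depth-first search in growing regions, and a family of parallel corridors of which all but one are blocked. We use both ideas. For known obstacles, grid searches in phase space go back to \cite{BL,DXCR}, and tracking a safe trajectory by means of a margin in the control bound is an idea of \cite{DXCR}. See \cite{FSA} for steerable needles, and \cite{TMH} for planning with vine robots. Cells of size $\sqrt\ve\times\ve$ appear in the study of tours with bounded curvature \cite{SFB}. Obstacles that split and filter families of paths were used in \cite{CR,RW} to prove NP-hardness, without a bound on the clearance. Our filter in Section~\ref{s:5} is a geometric version of Bloom's hashing scheme \cite{Bl}. To our knowledge, the necessity of the second factor in (\ref{Lam}) is new.

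Section~\ref{s:2} formulates the search problem. The strategy is described in Section~\ref{s:3}, and the two lower bounds are proved in Sections~\ref{s:4} and~\ref{s:5}. Section~\ref{s:6} discusses some consequences and the cases that remain open.

\section{Modeling the search}\label{s:2}

\subsection{A rigid root}

A \emph{soil} is a pair $(\Omega,P^*)$, where the obstacle $\Omega\subset\R^d$ is an open set with $0\notin\overline\Omega$, and $P^*\in\R^d$ is the target. One may think of $\Omega$ as the region where the hardness exceeds the stopping threshold of \cite{ABC}.

\step1 A \emph{root} is a $\C^{1,1}$ curve $\gamma:[0,t]\to\R^d\setminus\Omega$, parameterized by arc-length, with
\[
\gamma(0)=0,\qquad\gamma'(0)=\bfe_1,\qquad|\gamma''|\leq\kappa_0\,.
\]
For $d=3$ these are the trajectories of the system $\dot P=\bfk$, $\dot\bfk=\bfu\times\bfk$, $|\bfu|\leq\kappa_0$, which governs the position $P$ and the orientation $\bfk$ of the tip.

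\step2 A \emph{search} is a sequence of roots $\gamma_i:[0,t_i^+]\to\R^d\setminus\Omega$, $i\geq1$, together with restarting lengths $t_i^-$. We require $t_1^-=0$ and, for $i\geq2$,
\[
0\leq t_i^-\leq\min\{t_{i-1}^+,t_i^+\},\qquad\qquad\gamma_i=\gamma_{i-1}\quad\hbox{on }[0,t_i^-].
\]
In the $i$-th trial the root thus retracts to length $t_i^-$ and then grows to length $t_i^+$. If $i^*$ is the first trial in which the root comes within distance $\ve$ of $P^*$, we set
\[
\hbox{cost}~\doteq~\sum_{i\leq i^*}(t_i^+-t_i^-).
\]
If there is no such trial, the cost is $+\infty$. Charging also for retractions would at most double the cost.

\step3 Decisions must be based on what the root has seen. We say that two soils $(\Omega,P^*)$, $(\widetilde\Omega,\widetilde P^*)$ \emph{agree} on a set $U$ if $\Omega\cap U=\widetilde\Omega\cap U$ and $\{P^*\}\cap U=\{\widetilde P^*\}\cap U$.

\begin{definition}\label{d:str}
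A {\bf strategy} assigns a search to every soil, subject to the following rule. If two soils agree on the closed $\ve$-neighborhood of the first $i$ roots grown in one of them, then the first $i$ trials are the same in both.
\end{definition}

This allows unlimited memory and computation, and sensors of range $\ve$ along the whole body.

\begin{definition}
Fix $0<\theta<1$. A {\bf safe path} is a root $\gamma:[0,L]\to\R^d$ such that
\[
\gamma(L)=P^*,\qquad|\gamma''|\leq\theta\kappa_0,\qquad\dist(\gamma(s),\Omega)\geq\ve\quad\hbox{for all }s.
\]
We call $\A(R,\ve)$ the set of soils having a safe path contained in the ball $\{|P|\leq R\}$, and $\A_{\rm short}(R,\ve)\subset\A(R,\ve)$ the set of soils having a safe path of length at most $R$.
\end{definition}

\subsection{A flexible root}

In the flexible model of \cite{ABC} one has $d=3$, and the body $\gamma(t,\cdot)\in H^2([0,t])$ can move. Call $\bfk=\gamma_s$ its tangent and $P(t)=\gamma(t,t)$ its tip. New material is created with curvature vector $\bfu\times\bfk$, while
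\begin{equation}\label{flex}
\gamma_t(t,s)=\bfv(s)\doteq\int_0^s\omega(\sigma)\times\bigl(\gamma(t,s)-\gamma(t,\sigma)\bigr)\,d\sigma,\qquad\quad\dot P=\bfk(t,t)+\bfv(t).
\end{equation}
As long as there is no contact with the obstacle, the angular velocity $\omega=\omega(t,\cdot)$ minimizes
\[
J(\omega)~=~\int_0^t|\omega|^2\,ds+\int_0^th(\gamma)\,|\bfv\times\bfk|\,ds+\alpha\,h(P)\,\bigl\langle\dot P,\bfk(t,t)\bigr\rangle_+\,.
\]
Here $h\geq0$ is the hardness of the soil and $\alpha>0$ is a constant. Solutions are bounded in $H^2$ on compact time intervals.

\begin{lemma}\label{l:flex}
Assume that $h$ is bounded outside $\Omega$ and satisfies there
\begin{equation}\label{firm}
\alpha\kappa_0\,\sup h~\leq~\inf h\,.
\end{equation}
Let $|\bfu|\leq\kappa_0$, and let the curve at the initial time $t_0$ have curvature at most $\kappa_0$. Then, until the first contact with the obstacle, the flexible model has exactly one solution, namely the rigid motion with $\omega\equiv0$.
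\end{lemma}

\begin{proof}[\bf Proof]
Let $E(t)$ be the $L^2$ norm of $(|\bfk_s(t,\cdot)|-\kappa_0)_+$. Since $\bfv(0)=0$, and both $\bfv'$ and $\bfk_s$ are orthogonal to $\bfk$, we have
\[
\bigl\langle\dot P,\bfk(t,t)\bigr\rangle~=~1+\int_0^t\langle\bfv,\bfk_s\rangle\,ds~\geq~1-\int_0^t|\bfk_s|\,|\bfv\times\bfk|\,ds.
\]
Using (\ref{firm}) and the bound $|\bfv|\leq t^{3/2}\|\omega\|_{L^2}$, we obtain
\[
J(\omega)~\geq~J(0)+\|\omega\|^2_{L^2}-\alpha t^2(\sup h)\,E(t)\,\|\omega\|_{L^2}\,.
\]
Hence the minimizer satisfies $\|\omega\|_{L^2}\leq\alpha t^2(\sup h)E(t)$. In particular, the rigid motion is a solution. For any solution, (\ref{flex}) gives $\partial_t\bfk_s=\omega\times\bfk+(\int_0^s\omega)\times\bfk_s$, so that $\partial_t|\bfk_s|\leq|\omega|$. Since new material has curvature at most $\kappa_0$, this yields $E(t)\leq\int_{t_0}^t\|\omega(\tau,\cdot)\|_{L^2}\,d\tau$. By Gronwall's lemma $E\equiv0$, and hence $\omega\equiv0$.
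\end{proof}

Under (\ref{firm}), a flexible root that stops at the first contact therefore behaves as a rigid one. Our strategy always stops at the first contact, so all three theorems below apply to such a root.

From now on, $c$ and $C$ denote positive constants depending only on $d$ and $\theta$. Theorems are stated for general $\kappa_0$. In the constructions and proofs we rescale lengths so that $\kappa_0=1$, and thus $\Lambda=R^d\ve^{-3(d-1)/2}$.

\section{A restarting strategy}\label{s:3}

\subsection{Discretizing the state of the tip}

Let $\ve\leq1$ and $\delta\doteq\sqrt\ve/3$, and let $\eta\in\,]0,1/2]$ be a small constant. Choose a maximal $\eta\delta$-separated set $\mathcal K$ of unit vectors, containing $\bfe_1$. For each $\bfk\in\mathcal K$ choose a rectangular lattice $\mathcal Z_\bfk$ through the origin, with step $\eta\delta$ along $\bfk$ and step $\eta\delta^2$ in the $d-1$ orthogonal directions.

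A \emph{node} is a pair $(P,\bfk)$ with $\bfk\in\mathcal K$ and $P\in\mathcal Z_\bfk$. Suppose that two distinct nodes are the initial and the terminal position and direction of some curve with curvature $\leq1$ and length $\leq4\delta$. We then fix a shortest such curve, which exists by Ascoli's theorem, and call it the \emph{arc} from the first node to the second. Nodes and arcs do not depend on the soil.

\begin{lemma}\label{l:net}
For a suitable $\eta=\eta(d,\theta)$ the following holds.
\begin{itemize}
\item[(i)] For $r\geq1$, at most $Cr^d\delta^{2-3d}$ nodes have $|P|\leq r$. At most $C$ arcs leave each node.
\item[(ii)] For every safe path $\gamma:[0,L]\to\R^d$ there is a chain of arcs starting at $(0,\bfe_1)$, with a parameterization $\zeta$ defined on an interval containing $[0,L]$, such that $|\zeta(s)-\gamma(s)|<\ve$ for all $s\in[0,L]$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
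{\bf 1.} The set $\mathcal K$ has at most $C\delta^{1-d}$ elements, and each lattice has at most $Cr^d\delta^{1-2d}$ points in the ball. If an arc joins $(P,\bfk)$ to $(P',\bfk')$, its tangent stays within $4\delta$ of $\bfk'$. Hence $|\bfk'-\bfk|\leq4\delta$, $|P'-P|\leq4\delta$, and the component of $P'-P$ orthogonal to $\bfk'$ has size at most $16\delta^2$. This leaves a bounded number of choices for $\bfk'$, and then for $P'$, proving (i).

\step2 Prolong $\gamma$ by a half-line. For $i\geq1$ choose $\bfk_i\in\mathcal K$ within $\eta\delta$ of $\gamma'(2i\delta)$. On the interval $[2i\delta,\,2i\delta+2\eta\delta]$ we have $|\gamma'-\bfk_i|\leq3\eta\delta\leq1/2$. Therefore $\langle\gamma,\bfk_i\rangle$ increases there by at least $\eta\delta$, and is a multiple of $\eta\delta$ at some point $s_i$. Rounding the other coordinates, we find a node $(P_i,\bfk_i)$ with
\begin{equation}\label{near}
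|P_i-\gamma(s_i)|\leq d\eta\delta^2,\qquad\quad|\bfk_i-\gamma'(s_i)|\leq3\eta\delta.
\end{equation}
Set $s_0=0$ and $(P_0,\bfk_0)=(0,\bfe_1)$. Then $\delta\leq s_{i+1}-s_i\leq3\delta\leq1$. Since $|\gamma(s_{i+1})-\gamma(s_i)|\geq\delta/2$, consecutive nodes are distinct if $\eta$ is small.

\step3 Let $p$ be the cubic polynomial such that $\gamma+p$ has value $P_j$ and derivative $\bfk_j$ at $s_j$, for $j=i,i+1$. By (\ref{near}), on $[s_i,s_{i+1}]$ one has $|p'|+|p''|\leq C_d\,\eta$, where $C_d$ depends only on $d$. For $\eta$ small, the curve $\gamma+p$ thus has curvature at most
\[
\frac{\theta+C_d\eta}{(1-C_d\eta)^2}~\leq~1,
\]
and length at most $\frac43(s_{i+1}-s_i)\leq4\delta$. Hence the two nodes are joined by an arc, which is no longer than $\gamma+p$. Let $\zeta$ run along this arc with constant speed, for $s\in[s_i,s_{i+1}]$. The speed is at most $4/3$, and so $|\zeta''-\gamma''|\leq3$. For $\eta$ small we conclude that
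\[
|\zeta-\gamma|~\leq~d\eta\delta^2+3\cdot\frac{(3\delta)^2}{8}~\leq~5\delta^2~<~\ve.\qedhere
\]
\end{proof}

\subsection{An upper bound on the cost}

The \emph{exploration of radius $r$} is a depth-first search. At the beginning only the node $(0,\bfe_1)$ is marked. When the tip is at a marked node, two rules apply.
\begin{itemize}
\item[{\bf (S1)}] If some arc leaving this node has not been tried, the root grows along it. If the tip touches $\overline\Omega$, or arrives at a node which is already marked or has $|P|>r$, the root retracts to the beginning of the arc. Otherwise the new node is marked, and growth continues from there.
\item[{\bf (S2)}] If all arcs leaving this node have been tried, the root retracts to the previous node. When this happens at the base, the exploration ends.
\end{itemize}
The order in which the arcs are tried is free. For instance, it can follow the feedback of \cite{ABC}. Our strategy performs the explorations of radius $r=2,4,8,\ldots$, erasing the marks each time.

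\begin{theorem}\label{t:up}
Let $\kappa_0\ve\leq1\leq\kappa_0R$. In every soil in $\A(R,\ve)$, the above strategy has cost at most $C\Lambda(R,\ve)$.
\end{theorem}

\begin{proof}[\bf Proof]
An exploration grows each arc at most once. By Lemma~\ref{l:net}(i) its total growth is at most
\[
4\delta\cdot Cr^d\delta^{2-3d}~\leq~Cr^d\ve^{-3(d-1)/2}.
\]
Let $r$ be the first radius with $r\geq2R$. Let $\zeta$ be the chain given by Lemma~\ref{l:net}(ii) for a safe path contained in the ball of radius $R$. The curve $\zeta([0,L])$ avoids $\overline\Omega$ and lies in the ball of radius $r$. Since every arc leaving a marked node is eventually tried, by induction all nodes of the chain up to the parameter $L$ get marked. The tip therefore visits $\zeta(L)$, which is within distance $\ve$ of $P^*$. Summing over the radii up to $r<4R$ gives the result.
\end{proof}

\section{Construction of a labyrinth}\label{s:4}

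\subsection{Technical lemmas}

Set $n\doteq d-1$ and write points as $(x,y)\in\R\times\R^n$. We denote by $\|\cdot\|$ the maximum norm on $\R^n$. Let
\[
\ell\doteq\sqrt\ve,\qquad\qquad q\doteq Q\ve,
\]
where the constant $Q\geq100$ is chosen below. For $j$ in a finite or infinite interval of integers, let $A_j\subset\R^n$ be a set on which each coordinate takes at most three values modulo $1$. The $j$-th \emph{screen} is the open set
\[
W_j~\doteq~\bigl\{(x,y)\,;~~|x-j\ell|<\ve,\quad\|y-qa\|>5\ve~\hbox{ for all }a\in A_j\bigr\}.
\]
This is a wall with one \emph{hole} for each $a\in A_j$. A \emph{crossing} of $W_j$ is a piece of curve that goes from the plane $x=j\ell-\ve$ to the plane $x=j\ell+\ve$, and otherwise lies strictly between them. For every $a\in\R^n$ we also consider the box
\[
B(j,a)~\doteq~\bigl\{(x,y)\,;~~|x-j\ell|\leq10\ve,\quad\|y-qa\|\leq10\ve\bigr\}.
\]

\begin{lemma}\label{l:scr}
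There is a constant $C_0\geq1$, depending only on $d$, such that the following holds for $\ve$ small.
\begin{itemize}
\item[(i)] Let a curve with curvature $\leq10$ avoid the screens and begin with a crossing. Then, until it has crossed the last screen, it is the graph of a function $y(x)$ with $|y'|\leq60d$. If this graph meets three boxes $B(j-1,a_{j-1})$, $B(j,a_j)$, $B(j+1,a_{j+1})$, then
\begin{equation}\label{d2}
\|a_{j+1}-2a_j+a_{j-1}\|~\leq~\beta~\doteq~C_0/Q.
\end{equation}
\item[(ii)] Let $a:\R\to\R^n$ be a $\C^{1,1}$ function with $|a'|\leq1/(Q\ell)$. Then the graph of $y(x)=q\,a(x/\ell)$ has slope at most $1$ and curvature at most $Q\sup|a''|$. If $a(j)\in A_j$, its distance from $W_j$ is at least $2\ve$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
{\bf 1.} During a crossing, each coordinate of $y$ stays in a $q$-periodic union of intervals of length $10\ve$, with at most three intervals per period. Since $q>30\ve$, this coordinate varies by at most $30\ve$. Hence the crossing has diameter at most $30d\ve$. A piece of the curve of length $\sigma\leq1/10$ has chord at least $\sigma/2$, so the crossing has length at most $60d\ve$. It follows that $dx/ds\geq1/(30d)$ at one of its points.

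The function $dx/ds$ has Lipschitz constant $10$. For $\ve$ small we thus have $dx/ds\geq1/(60d)$ on the whole crossing, and for a further length $60d\ell$. Within this length the curve either ends or crosses the next screen. By induction it is a graph, with
\[
|y'|\leq60d,\qquad\quad|y''|\leq10\,(ds/dx)^3\leq10\,(60d)^3.
\]
Prolong $y(\cdot)$ affinely at both ends. If the graph meets $B(j,a_j)$, then $\|y(j\ell)-qa_j\|\leq(10+600d)\ve$. The second differences of $y$ with step $\ell$ are bounded by $10(60d)^3\ve$. Dividing by $q$, we obtain (\ref{d2}).

\step2 In (ii) we have $y'=Q\ell a'$ and $y''=Qa''$. Points with $|x-j\ell|\geq3\ve$ are at distance at least $2\ve$ from $W_j$. The other points of the graph satisfy $\|y-qa(j)\|\leq3\ve$, which leads to the same conclusion.
\end{proof}

A sequence satisfying (\ref{d2}) at all interior indices will be called \emph{nearly straight}. A \emph{lattice line} is a map $\lambda(\tau)=z+v\tau$, where $z,v$ have integer coordinates. We shall often use the following fact.
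\begin{itemize}
\item[{\bf (L)}] {\it If all coordinates of a nearly straight sequence have fractional parts in $[0,1/4]$, then the integer parts lie on a lattice line, and the fractional parts are nearly straight.}
\end{itemize}
Indeed, the second differences of the integer parts are integers of size at most $\beta+1/2<1$, provided that $\beta<1/2$. In particular, screens with $A_j=\Z^n$ confine a root to one lattice line, although many such lines share each hole.

We shall need to move some lines across the others while keeping their holes apart. This is possible because squares are sparse modulo a highly composite number. For an even integer $N$ we set
\begin{equation}\label{Q}
Q\doteq\frac{\theta N}{10d}\,,\qquad\qquad\Sigma\doteq\Big\{m\pm\frac{i^2}{2N}\,;~~m,i\in\Z\Big\}.
\end{equation}
Note that $\beta\geq1/N$. Moreover, if $\|a''\|\leq1/N$, the graph in Lemma~\ref{l:scr}(ii) has curvature at most $\theta/10$.

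\begin{lemma}\label{l:sq}
There are an even integer $N$ and a number $f\in[1/8,1/4]$, depending only on $d$ and $\theta$, such that $Q\geq100$, $\beta\leq1/400$ and $\dist(f,\Sigma)>2\beta$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $N$ be twice the product of $r$ distinct odd primes. Modulo an odd prime, at most two thirds of the residues are squares. By the Chinese remainder theorem, $\Sigma$ has at most $4N(2/3)^r$ points modulo $1$. Its closed $2\beta$-neighborhood in $\R/\Z$ has measure at most $16\beta N(2/3)^r$. Since $\beta N$ does not depend on $N$, this is less than $1/8$ for $r$ large.
\end{proof}

From now on $N,Q,\beta,f$ are fixed. We also fix a $\C^{1,1}$ function $\chi$, equal to $0$ for $\tau\leq0$ and to $1$ for $\tau\geq N$, strictly increasing in between, with $|\chi'|\leq1$ and $|\chi''|\leq1/N$.

The next lemma, which deals with a single coordinate, provides a \emph{switch}. It forces the lines that pass through a given set $G$ to change by a prescribed amount, and forces all other lines to go straight on.

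\begin{lemma}\label{l:sw}
Let $C_1,V\geq1$, set $C_2=960\,C_1N$, and let $K\geq C_2V$ be a multiple of $20$. Let $G\subseteq\Z$, and let $\mu(\tau)=z_0+w\tau$ be a scalar lattice line with $|z_0|\leq C_1KV$ and $|w|\leq C_1V$. Then there are a $\C^{1,1}$ function $g$ and sets $A_j\subset\R$, each with at most two values modulo $1$, such that:
\begin{itemize}
\item[(i)] $A_j=\Z$ unless $-K/5<j<3K/5$. Moreover $g=0$ for $\tau\leq-K/5$, $g=\mu$ for $\tau\geq3K/5$, and $|g'|\leq C_2V$, $|g''|\leq1/N$.
\item[(ii)] For a lattice line $\lambda$, set $\lambda^\sharp=\lambda+g$ if $\lambda(0)\in G$, and $\lambda^\sharp=\lambda$ otherwise. Then $\lambda^\sharp(j)\in A_j$ for all $j$.
\item[(iii)] If a nearly straight sequence $a_j\in A_j$ agrees with $\lambda$ at two consecutive indices $\leq-K/5$, then it agrees with $\lambda^\sharp$ at all its indices $\geq3K/5$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
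{\bf 1.} For $\sigma\in\Z$, let $u_\sigma$ be the $\C^{1,1}$ function
\[
u_\sigma(\tau)~=~\begin{cases}0&\hbox{if }\tau\leq\sigma-N/2,\\[1mm](\tau-\sigma+N/2)^2/(2N)&\hbox{if }|\tau-\sigma|\leq N/2,\\[1mm]\tau-\sigma&\hbox{if }\tau\geq\sigma+N/2.\end{cases}
\]
If $u$ is a sum of terms $\pm u_\sigma$ whose centers $\sigma$ are at least $N$ apart, then $|u''|\leq1/N$ and $u(j)\in\Sigma$ for every integer $j$.

We construct such a sum which equals $\mu$ for large $\tau$. Set $D=K/20$, so that $24C_1VN\leq D/2$. First take $|w|$ terms with the sign of $w$, centered at $D,D+N,\ldots$ For large $\tau$ their sum equals $\mu-z_1$, for some integer $z_1$ with $|z_1|\leq22C_1DV$. Write $z_1=mD+r$, with $m\in\Z$ and $D\leq r<2D$. Then $|m|\leq24C_1V$. Observe that $u_\sigma-u_{\sigma'}=\sigma'-\sigma$ for large $\tau$. We thus add $|m|$ pairs $\pm(u_\sigma-u_{\sigma+D})$, with the sign of $m$ and with $\sigma=3D,3D+N,\ldots$, and finally the pair $u_{6D}-u_{6D+r}$.

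The resulting sum $u$ has at most $51C_1V$ terms. Their centers lie in $[D,8D]$ and are at least $N$ apart. Hence $u=0$ for $\tau\leq1$, and $u=\mu$ for $\tau\geq9D$.

\step2 Define
\[
g(\tau)~=~f\chi(\tau+N+1)+u(\tau)-f\chi(\tau-10D-1),
\]
\[
A_0=(\Z\setminus G)\cup(G+f),\qquad\qquad A_j=\Z\cup\bigl(\Z+g(j)\bigr)\quad\hbox{for }j\neq0.
\]
The second derivatives of the three terms in $g$ have disjoint supports, and $g(0)=f$. Properties (i) and (ii) follow.

\step3 Consider a sequence as in (iii). For $j\leq1$ its fractional parts lie in $[0,1/4]$, hence by {\bf (L)} its integer parts equal $\lambda(j)$. At $j=-1,0,1$ the fractional parts belong to $\{0,f\}$. Their second difference has size at most $\beta<f$, so all three are equal. By the definition of $A_0$, this gives $a_j=\lambda^\sharp(j)$ for $j=0,1$.

For $0\leq j\leq10D+1$ we have $g(j)\in f+\Sigma$. Since $\Sigma=-\Sigma$, Lemma~\ref{l:sq} shows that distinct points of $A_j$ are more than $2\beta$ apart. The sequence $\lambda^\sharp(j)$ is nearly straight, because $1/N\leq\beta$. Two nearly straight sequences that agree at two consecutive indices differ by at most $2\beta$ at the next one. By induction, $a_j=\lambda^\sharp(j)$ for $0\leq j\leq10D+1$.

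For $j\geq10D$, {\bf (L)} applies to both sequences, so their integer parts coincide. For $j\geq3K/5=12D$ both are integers, and (iii) follows.
\end{proof}

\subsection{A sharp lower bound}

\begin{theorem}\label{t:low}
There is $c=c(d,\theta)>0$ such that, if $\kappa_0\ve\leq c$ and $\kappa_0R\geq1/c$, the following holds. In some soil in $\A(R,\ve)$, every root that comes within distance $\ve$ of the target has length at least $c\Lambda(R,\ve)$. Consequently
\begin{equation}\label{main}
c\,\Lambda(R,\ve)~\leq~\inf_{\rm strategies}~\sup_{\A(R,\ve)}~{\rm cost}~\leq~C\,\Lambda(R,\ve).
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof]
We shall place switches around a ring, so that the root follows a new lattice line on every lap.

\step1 Let $K$ be the largest multiple of $20$ with $K\ell\leq R/2$, and let $V=\lfloor c_1/\ell\rfloor$, where $c_1>0$ is a small constant. By Bertrand's postulate there are primes
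\[
V_i\in\,]2^{i-1}V,\,2^iV],\qquad p_i\in\,]2^{n+i+1}KV,\,2^{n+i+2}KV],\qquad i=1,\ldots,n.
\]
These $2n$ primes are distinct, and $4KV_i<p_i\leq4^dKV$. For $c_1$ small, Lemma~\ref{l:sw} applies with $C_1=4^d$.

Fix $i$. We define sets $A^i_j\subset\R$, periodic in $j$ with period $4K$, by translating four switches to the positions below. Each period is called a \emph{lap}, and $j$ is counted from the first switch of the current lap.
\[
\begin{array}{c|c|c}
\hbox{position}&\hbox{set }G&\hbox{line added}\\ \hline
0&\{0\}&p_i+j\\
K&\{p_i+(V_i+1)K\}&-V_i\,j\\
2K&\{z\geq p_i\}&-p_i\\
3K&\{z>0\}&-p_i
\end{array}
\]
Consecutive switches are separated by the \emph{gaps} $[3K/5,\,4K/5]+K\Z$, where $A_j^i=\Z$.

\step2 A line entering a lap is said to be in the \emph{state} $(z,v)$ if it equals $z+vj$, with
\[
1\leq v\leq V_i\,,\qquad\quad Kv-p_i<z\leq Kv.
\]
For a given $v$, the integer $z$ is determined by its residue modulo $p_i$, and the zero residue corresponds to $z=0$.

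If $z\neq0$, the first three switches do not act, because $z+vj\leq4KV_i<p_i$ for $j\leq3K$. In this case we set $v'=v$. If $z=0$, the first switch produces the line $p_i+(v+1)j$. The second acts only if $v=V_i$, and the third always acts. The outcome is the line $v'j$, where $v'=v+1$ if $v<V_i$, and $v'=1$ if $v=V_i$.

In both cases the line $z+v'j$ reaches the fourth switch, and its value at $3K$ lies in $]-p_i,p_i[\,$. This switch brings the value into $]-p_i,0]$. The next lap is therefore entered in the state $(z',v')$, where
\[
z'~\equiv~z+4Kv'\pmod{p_i}.
\]
Since $p_i$ is prime and $0<4Kv'<p_i$, a line starting from $(0,v)$ runs through all states with slope $v'$, and arrives at $(0,v')$ after exactly $p_i$ laps. Hence the states form a single cycle, of length $p_iV_i$.

We also record the value of the line in the first gap, at $j=7K/10$. It is less than $p_i$ if $z\neq0$, and equals $p_i+(v+1)j$ if $z=0$. Therefore
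\begin{equation}\label{priv}
\hbox{no other state gives the same value at $j=7K/10$ as the state $(0,V_i)$.}
\end{equation}

\step3 Let $a^i:\R\to\R$ be the function that enters the lap number $0$ in the state $(0,V_i)$ and follows this cycle, passing through each switch as in Lemma~\ref{l:sw}(ii). Set $a=(a^1,\ldots,a^n)$ and $A_j=A_j^1\times\cdots\times A_j^n$. Then $a(j)\in A_j$ for all $j\in\Z$. The function $a$ has period $4KT$, where
\begin{equation}\label{T}
T~\doteq~\prod_{i=1}^np_iV_i~\geq~(KV^2)^n.
\end{equation}
Moreover $\|a''\|\leq1/N$, $|a'|\leq CV$ and $|a|\leq CKV$, with $C$ independent of $c_1$. Set $\varrho\doteq4K\ell/(2\pi)$. We now fix $c_1$ so small that $|a'|\leq1/(Q\ell)$ and $q|a|\leq\varrho/4$. By Lemma~\ref{l:scr}(ii), the graph $\Gamma$ of $y=q\,a(x/\ell)$ has curvature at most $\theta/10$, and distance at least $2\ve$ from all screens.

\step4 Roll the cylinder $\mathcal T=\R\times\{|y|\leq\varrho/2\}$ into a ring, by the covering map
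\[
\Phi(x,y)~=~\Bigl((\varrho+y_1)\cos\frac x\varrho\,,~(\varrho+y_1)\sin\frac x\varrho\,,~y_2,\ldots,y_n\Bigr).
\]
This map has the same period $4K\ell$ as the screens. The ring has diameter $3\varrho<R$. As obstacle we take the open set
\[
\Omega~\doteq~\R^d\setminus\Phi\Bigl(\mathcal T\setminus\bigcup_jW_j\Bigr).
\]
On $\mathcal T$ the singular values of $D\Phi$ lie in $[1/2,3/2]$, and $|D^2\Phi|\leq3/\varrho$. Thus $\Phi$ and its local inverses increase lengths at most by a factor $2$, and they turn a curve with curvature $\leq\kappa$ into one with curvature $\leq6\kappa+C/\varrho$. For $R$ large, it follows that $\Phi(\Gamma)$ has curvature at most $\theta$ and distance at least $\ve$ from $\Omega$. Moreover, every root lifts to a curve in $\mathcal T$ with curvature at most $10$.

Place the base and the target at the points of $\Phi(\Gamma)$ corresponding to $x=j_0\ell$ and $x=j_1\ell$, where
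\[
j_0=3K+\frac{7K}{10}\,,\qquad\qquad j_1=4KT+\frac{7K}{10}\,.
\]
After a rigid motion the base is the origin, and the tangent there is $\bfe_1$. The portion of $\Phi(\Gamma)$ between these points is a safe path, so this soil lies in $\A(R,\ve)$.

\step5 Consider any root that ends within distance $\ve$ of the target. Lift it to $\mathcal T$, starting at $x=j_0\ell$, and prolong it backward along $\Gamma$ so that it begins with a crossing of $W_{j_0-1}$. By Lemma~\ref{l:scr}(i) this curve is a graph. It ends in a box $B(j_2,a(j_1))$, where $j_2=4K\nu+7K/10$ for some integer $\nu\geq1$.

For $j_0-1\leq j<j_2$, let $b_j\in A_j$ be a hole containing the point of the graph with $x=j\ell$. Set $b_{j_2}=a(j_1)\in A_{j_2}$. This sequence is nearly straight, and $b_j=a(j)$ for $j=j_0-1,\,j_0$. Applying Lemma~\ref{l:sw}(iii) to each coordinate and to each switch in turn, we find that $b_j=a(j)$ in every gap. In particular, $a(j_2)=a(j_1)$.

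By (\ref{priv}), every coordinate $a^i$ then enters the lap number $\nu$ in the state $(0,V_i)$. Hence $p_iV_i$ divides $\nu$ for every $i$, and so $\nu\geq T$. By (\ref{T}), the length of the root is at least
\[
\frac12\bigl((j_2-j_0)\ell-10\ve\bigr)~\geq~\frac{K\ell\,T}{4}~\geq~c\,R\,\bigl(R\ve^{-3/2}\bigr)^n~=~c\,\Lambda.
\]
The cost of a search is at least the length of its successful root. Together with Theorem~\ref{t:up}, this proves (\ref{main}).
\end{proof}

\section{Targets at the end of a short path}\label{s:5}

In the previous labyrinth the way to the target is itself very long. We now show that a comparable cost can be forced by lack of information alone.

\begin{theorem}\label{t:short}
There is $c=c(d,\theta)>0$ such that, if $\kappa_0\ve\leq c$ and $\kappa_0R\geq1/c$, the following holds. The set $\A_{\rm short}(R,\ve)$ contains a finite family of soils with a common target, and a finite family with a common obstacle, such that the average cost of every strategy over either family is at least
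\begin{equation}\label{short}
c\,\Lambda(R,\ve)\cdot\min\left\{1,~\frac{\kappa_0R\,(\kappa_0\ve)^{(d-2)/2}}{|\ln\kappa_0\ve|}\right\}.
\end{equation}
\end{theorem}

The families do not depend on the strategy. Hence the bound holds even if the common target, or the common obstacle, is announced in advance. It also holds for the expected cost of a strategy chosen at random.

\begin{proof}[\bf Proof]
We shall send many lattice lines through a long stack of screens, and then give most of them a door that no other line can approach.

\step1 Let $\rho=c_2R$, where $c_2>0$ is a small constant, and translate the base to the point $(-\rho,0)$. Set $m=\lceil d\,|\ln\ve|\,\rceil$ and $Z=\lfloor\rho/q\rfloor$. Let $V$ be the largest integer such that
\[
V\leq\frac{1}{2dQ\ell}\,,\qquad\qquad4V^n(2N+m)\,\ell\leq\rho.
\]
For $R$ large and $\ve$ small one has $V\geq1$. By maximality,
\begin{equation}\label{Vn}
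V^n~\geq~c\,\min\Big\{\ve^{-n/2},~\frac{R}{\sqrt\ve\,|\ln\ve|}\Big\}.
\end{equation}
Let $\LL$ be the set of lattice lines $z+v\tau$ with $z\in\{1,\ldots,Z\}^n$ and $v\in\{1,\ldots,V\}^n$. At most $V^n$ of them take a given value at a given index $j$. Set $M=4V^n$, and define
\[
b_k=\lceil\rho/\ell\rceil+1+(k-1)(2N+m),\qquad j_k=b_k+N+m,\qquad F_k=\{j_k-m,\ldots,j_k-1\}.
\]

\step2 Give each line in $\LL$ a color $k\in\{1,\ldots,M\}$. For $j\in F_k$, let
\[
E_j~\doteq~\{\lambda(j)\,;~~\lambda\in\LL\hbox{ has color }k\}.
\]
We say that a lattice line $\mu$ \emph{passes the $k$-th filter} if $\mu(j)\in E_j$ for all $j\in F_k$. A line $\lambda\in\LL$ of color $k$ is \emph{good} if no other lattice line $\mu$, with $\|\mu'\|\leq1/\ve$ and $\mu(j_k)=\lambda(j_k)$, passes the $k$-th filter. We claim that, for some coloring, at least half of the lines in $\LL$ are good.

Choose the colors independently and uniformly, and condition on the event that $\lambda$ has color $k$. Fix a line $\mu\neq\lambda$ as above. For $j\in F_k$, consider the set of lines in $\LL\setminus\{\mu\}$ that meet $\mu$ at $j$. Since distinct lines meet at most once, these $m$ sets are disjoint and do not contain $\lambda$. Each contains a line of color $k$ with probability at most $V^n/M=1/4$, independently of the others. If $\mu$ passes the filter, then either all these $m$ events occur, or $\mu$ itself belongs to $\LL$ and has color $k$. Summing over $\mu$, the probability that $\lambda$ is not good is at most
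\[
(3/\ve)^n\,4^{-m}+\frac{V^n}{M}~\leq~3^n\ve+\frac14~\leq~\frac12\,.
\]
This proves the claim. We fix such a coloring.

\step3 Let $e=(1,0,\ldots,0)\in\R^n$, and
\[
g_k(\tau)~\doteq~\tfrac18\,\chi(\tau-b_k)+\tfrac18\,\chi(\tau-j_k).
\]
This function rises from $0$ to $1/4$ on $[b_k,b_{k+1}]$. It equals $1/8$ exactly on $[j_k-m,\,j_k]$. Set $E_{j_k}=\emptyset$ for $k=1,\ldots,M$, and $E_j=\Z^n$ at all indices where $E_j$ is not yet defined. With $j^*=b_{M+1}+1$, consider the screens given by
\[
A_j~=~\begin{cases}\Z^n&\hbox{if }0\leq j\leq b_1,\\[1mm]\Z^n\cup\bigl(\Z^n+\tfrac14e\bigr)\cup\bigl(E_j+g_k(j)e\bigr)&\hbox{if }b_k<j\leq b_{k+1},~~1\leq k\leq M,\\[1mm]\Z^n+\tfrac14e&\hbox{if }j=j^*.\end{cases}
\]
Let $\Omega_0$ be their union, and let $P^*=\bigl((j^*+1)\ell+\rho,\,0\bigr)$. Note that $j^*\ell\leq3\rho$.

Let $\lambda$ be a good line, of color $k$. Its \emph{door} is the point $d_\lambda=\lambda(j_k)+e/8$, and we write $B_\lambda=B(j_k,d_\lambda)$. Let $\Omega_\lambda$ be obtained from $\Omega_0$ by adding $d_\lambda$ to $A_{j_k}$.

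The function $a=\lambda+g_ke$ satisfies $a(j)\in A_j$ for $j\neq j_k$, and $a(j_k)=d_\lambda$. By Lemma~\ref{l:scr}(ii), the corresponding graph over $[-\ell,\,(j^*+1)\ell]$ has curvature at most $\theta$ and distance at least $2\ve$ from $\Omega_\lambda$. On this graph $|y|\leq C\rho$ and $|y'|\leq1$. Join it to the base and to $P^*$ by graphs of cubic polynomials, matching values and slopes, with zero slope at the two outer ends. These have $|y'|\leq C$ and $|y''|\leq C/\rho$, where $C$ does not depend on $c_2$. Choosing $c_2$ small and then $R$ large, we obtain a safe path of length at most $R$.

Let $P_\lambda$ be the point of this path with $x=j_k\ell-3\ve$. The portion up to $P_\lambda$ is also safe for the obstacle $\Omega_0$. The two families in the theorem, indexed by the good lines, are
\[
(\Omega_\lambda,P^*)\qquad\hbox{and}\qquad(\Omega_0,P_\lambda).
\]

\step4 We now study the roots in the reference soil $(\Omega_0,P^*)$, where all doors are closed. Consider a root that reaches the plane $x=\ell$. Lemma~\ref{l:scr}(i) applies from its first crossing of $W_0$ onward. The holes that it visits form a nearly straight sequence. By {\bf (L)}, they have the form
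\[
a_j~=~\mu(j)+f_je,\qquad\qquad0\leq f_j\leq1/4,
\]
for a lattice line $\mu$, which we call the \emph{track} of the root. The track is determined by $a_0$ and $a_1$, hence by the portion of the root up to its first arrival at $x=\ell$. The bound on the slope of the root gives $\|\mu'\|\leq1/\ve$, for $\ve$ small. We claim that
\begin{equation}\label{slow}
|f_j-f_{j-1}|~<~1/20.
\end{equation}
Otherwise $j>b_1\geq11$. Since $\beta\leq1/400$, the ten preceding increments would have the same sign and size at least $1/40$. This is incompatible with $0\leq f_j\leq1/4$ for all $j$. Two facts follow.
\begin{itemize}
\item[(a)] {\it No root reaches the plane $x=j^*\ell$.}

Otherwise $f_{j^*}=1/4$. Let $j$ be the first index with $f_j>1/8$. By (\ref{slow}), neither $f_j$ nor $f_{j-1}$ equals $0$ or $1/4$. Hence $f_j=g_k(j)$ for some $k$ with $j_k<j\leq b_{k+1}$, and $f_{j-1}=g_k(j-1)\leq1/8$. This forces $j-1=j_k$, which is impossible because $E_{j_k}=\emptyset$.
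\item[(b)] {\it If $\lambda$ is good, every root that meets $B_\lambda$ has track $\lambda$.}

Let $k$ be the color of $\lambda$. Take the holes $a_j$ for $j<j_k$, and complete the sequence with $a_{j_k}=d_\lambda$. By Lemma~\ref{l:scr}(i) it is still nearly straight, so {\bf (L)} and (\ref{slow}) apply. Thus $\mu(j_k)=\lambda(j_k)$ and $f_{j_k}=1/8$. For $j\in F_k$ the only possible values of $f_j$ are $0$, $1/8$ and $1/4$. Going backward, (\ref{slow}) gives $f_j=1/8$ for all $j\in F_k$. Therefore $\mu$ passes the $k$-th filter, and $\mu=\lambda$.
\end{itemize}

\step5 Fix a strategy, and let $(\gamma_i)$ be its search in the reference soil. For a good line $\lambda$, let $i(\lambda)\leq\infty$ be the first trial whose root meets $B_\lambda$. By (b), the finite values $i(\lambda)$ are distinct. Number the good lines $\lambda_1,\lambda_2,\ldots$ so that $i(\lambda_r)$ is nondecreasing.

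Suppose that $i=i(\lambda_r)<i'=i(\lambda_{r+1})<\infty$, and let $\sigma$ be the smallest restarting length in the trials $i+1,\ldots,i'$. The roots $\gamma_i$ and $\gamma_{i'}$ coincide on $[0,\sigma]$, but have different tracks. Hence this common portion does not reach $x=\ell$. Since $\gamma_{i'}$ goes beyond $x=b_1\ell\geq\rho+\ell$, the total growth in these trials is at least $t_{i'}^+-\sigma\geq\rho$. Reaching $B_{\lambda_1}$ also requires a growth of at least $\rho$. Therefore, if $i(\lambda_r)$ is finite, the first $i(\lambda_r)$ trials have total growth at least $r\rho$.

Now consider the soil with index $\lambda_r$ in either family. It differs from the reference soil only at points whose closed $\ve$-neighborhood lies in $B_{\lambda_r}$, and possibly at $P^*$. By (a) and Definition~\ref{d:str}, all trials before $i(\lambda_r)$ are the same in the two soils. None of these trials finds the target. Hence the cost in this soil is at least $(r-1)\rho$, and it is infinite if $i(\lambda_r)=\infty$.

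There are at least $Z^nV^n/2$ good lines. The average cost is thus at least
\[
c\,\rho\,Z^nV^n~\geq~c\,R^d\ve^{-n}V^n,
\]
and (\ref{short}) follows from (\ref{Vn}).
\end{proof}

\section{Concluding remarks}\label{s:6}

\noindent{\bf 1.} The feedback in \cite{ABC} penalizes closeness to the points already visited. Our results indicate that the root should also record the direction of each visit. In the soil of Theorem~\ref{t:low}, a successful root has length at least $c\Lambda$, and lies in a region covered by $C(R/\ve)^d$ cubes of side $\ve$. Each passage through a cube has length at most $C\ve$. Some cube is therefore traversed at least $c(\kappa_0\ve)^{-(d-1)/2}$ times. A rule that allows only a bounded number of returns to each cube must fail when $\ve$ is small.

\step2 On $\A_{\rm short}(R,\ve)$, with $\kappa_0R$ large but fixed and $\ve\to0$, our bounds do not match. Up to constants, the optimal cost lies between $\ve^{-3/2}/|\ln\ve|$ and $\ve^{-3/2}$ in the plane, and between $\ve^{-5/2}/|\ln\ve|$ and $\ve^{-3}$ in space. We do not know the exponent in the latter case.

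\step3 For $d\geq4$ the last factor in (\ref{short}) cannot simply be dropped. Indeed, on $\A_{\rm short}(R,\ve)$ one can restart from the base each time, as follows. Try any curve of length $\leq R$ and curvature $\leq\kappa_0$ that keeps a distance $\ve$ from all earlier contact points, and ends farther than $\ve$ from the endpoints of all trials completed without contact. Until the target is found, the safe path is such a curve. Each trial adds a point to one of two $\ve$-separated subsets of the ball. The cost is thus at most $CR(R/\ve)^d$, which is $o(\Lambda)$ for fixed $R$ when $d\geq4$.

\step4 The constant in Theorem~\ref{t:up} degenerates as $\theta\to1$, and we have not determined the optimal cost for $\theta=1$. Our lower bounds also do not cover a flexible root that keeps pushing against an obstacle, since it may then acquire a curvature larger than $\kappa_0$. It would be interesting to know whether such a root can avoid the second factor in (\ref{Lam}).

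\begin{thebibliography}{99}

\bibitem{ABC} F.~Ancona, A.~Bressan and M.~T.~Chiri, Soil searching by an artificial root, {\it SIAM J. Appl. Math.} {\bf 82} (2022), 1423--1445.

\bibitem{BL} J.~Barraquand and J.-C.~Latombe, Nonholonomic multibody mobile robots: controllability and motion planning in the presence of obstacles, {\it Algorithmica} {\bf 10} (1993), 121--155.

\bibitem{Bl} B.~H.~Bloom, Space/time trade-offs in hash coding with allowable errors, {\it Comm. ACM} {\bf 13} (1970), 422--426.

\bibitem{BP} A.~Bressan and M.~Palladino, Well-posedness of a model for the growth of tree stems and vines, {\it Discrete Contin. Dyn. Syst.} {\bf 38} (2018), 2047--2064.

\bibitem{BPS} A.~Bressan, M.~Palladino and W.~Shen, Growth models for tree stems and vines, {\it J. Differential Equations} {\bf 263} (2017), 2280--2316.

\bibitem{BKS} J.~Brown Kramer and L.~Sabalka, Multidimensional online robot motion, arXiv:0903.4696 (2009).

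\bibitem{CR} J.~Canny and J.~Reif, New lower bound techniques for robot motion planning problems, {\it Proc. 28th IEEE Symposium on Foundations of Computer Science} (1987), 49--60.

\bibitem{DXCR} B.~Donald, P.~Xavier, J.~Canny and J.~Reif, Kinodynamic motion planning, {\it J. ACM} {\bf 40} (1993), 1048--1066.

\bibitem{FSA} M.~Fu, O.~Salzman and R.~Alterovitz, Toward certifiable motion planning for medical steerable needles, arXiv:2107.04939 (2021).

\bibitem{GR} Y.~Gabriely and E.~Rimon, CBUG: a quadratically competitive mobile robot navigation algorithm, {\it IEEE Trans. Robotics} {\bf 24} (2008), 1451--1457.

\bibitem{RW} J.~Reif and H.~Wang, The complexity of the two dimensional curvature-constrained shortest-path problem, {\it Proc. 3rd Workshop on the Algorithmic Foundations of Robotics} (1998), 49--57.

\bibitem{SFB} K.~Savla, E.~Frazzoli and F.~Bullo, Traveling salesperson problems for the Dubins vehicle, {\it IEEE Trans. Automat. Control} {\bf 53} (2008), 1378--1391.

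\bibitem{TMH} A.~C.~Torres, T.~Marcucci and E.~W.~Hawkes, An efficient algorithm for minimum-pressure growth planning of vine robots, arXiv:2609.18070 (2026).

\end{thebibliography}

\end{document}
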